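# Intact Subproblems Suffice: A Parallel Splitting Method with Optimal Leading-Order Complexity for Multi-Block Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel variants of the alternating direction method of multipliers (ADMM) usually need proximal terms that grow with the number $m$ of blocks, and their error bounds depend strongly on the penalty parameter $\beta$. We show that neither proximal terms nor a well-chosen $\beta$ are needed at leading order. Suppose that bounds $D\ge\sum_i\|A_ix_i^*\|$ and $\Lambda\ge\|\lambda^*\|$ are given for a saddle point $(x^*,\lambda^*)$. In each iteration of our method, every block solves at most three subproblems whose quadratic term is that of the augmented Lagrangian, with an arbitrary fixed $\beta$. All of them are solved in parallel and combined by a quadratic program in at most $3m$ variables. After $k>N_0$ iterations the error is at most $10\Lambda D/(k-N_0)$. The numbers $m$ and $\beta$ enter only through the delay $N_0$, which is nearly linear in $m\max\{\beta D/\Lambda,\Lambda/(\beta D)\}$. In high dimension, the leading term is optimal up to an absolute constant among deterministic block-wise methods, even those that use Gauss–Seidel sweeps and arbitrary proximal weights.

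**Keywords:** convex optimization, alternating direction method of multipliers, multiple blocks, parallel splitting, oracle complexity.

**AMS classification (2010):** 90C25, 65K05, 90C60

## 1 Introduction

This paper concerns the separable convex program

$$\min\Big\{f(x)=\sum_{i=1}^m f_i(x_i)\ \Big|\ Ax=\sum_{i=1}^m A_ix_i=c,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where $m\ge2$ and $c\in\mathcal R^n$. Each $f_i$ is closed, proper and convex, each $\mathcal X_i$ is closed and convex, and each $A_i$ has full column rank. We write $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ and assume that the Lagrange function $f(x)-\langle\lambda,Ax-c\rangle$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathcal R^n$. The initial guess is placed at the origin, and we put $R_i=\|A_ix_i^*\|$.

Given a positive number $\Lambda\ge\|\lambda^*\|$, we measure the error of $x\in\mathcal X$ by

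$$\mathrm{Err}(x)=f(x)-f(x^*)+2\Lambda\|Ax-c\|.\tag{1.2}$$

Since $f(x)-f(x^*)\ge-\Lambda\|Ax-c\|$, this quantity bounds both $|f(x)-f(x^*)|$ and $\Lambda\|Ax-c\|$.

ADMM-type methods minimize the augmented Lagrangian, with penalty $\beta>0$, over individual blocks. They may add a proximal term $\frac{\tau_i\beta}{2}\|A_i(x_i-x_i^k)\|^2$. After completing the square, every such subproblem reads

$$\min\Big\{f_i(x_i)+\frac{(1+\tau_i)\beta}{2}\|A_ix_i-y\|^2\ \Big|\ x_i\in\mathcal X_i\Big\}\tag{1.3}$$

for some $y\in\mathcal R^n$. Borrowing the word from Shen [17], we call (1.3) *intact* if $\tau_i=0$. Here the word refers only to the quadratic term. The method is free to choose $y$, that is, the multiplier that it sends to the block.

With intact subproblems and no correction, both the Gauss–Seidel scheme [3] and the Jacobian scheme [6] can diverge. The usual remedy is to take $\tau_i$ of the order of the number of blocks updated together [4, 8, 9]. The partial PPA block-wise ADMM of [17] exempts a group of at most three blocks, at the price of an extension step. Its experiments show that the speed depends heavily on the choice of this group and on $\beta$.

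The error bounds show the same two dependences. For the proximal Jacobian scheme with $\sum_i1/(1+\tau_i)\le1$, the standard ergodic bound after $k$ iterations has order

$$\frac1k\Big(\beta\sum_{i=1}^m(1+\tau_i)R_i^2+\frac{\Lambda^2}{\beta}\Big).\tag{1.4}$$

With equal weights and the best $\beta$, this has order $\Lambda(m\sum_iR_i^2)^{1/2}/k$. With the best weights it has order $\Lambda\sum_iR_i/k$, which can be smaller by a factor of order $\sqrt m$. However, the best weights depend on the unknown numbers $R_i$, and a poor $\beta$ can increase (1.4) by an arbitrary factor.

Three lines of work address these issues.

- Corrected Jacobian schemes [6, 7] keep all subproblems intact. The constants in their $O(1/k)$ bounds still depend on $m$ and $\beta$.
- Adaptive methods [14, 19, 20] tune penalties, proximal parameters or preconditioners during the run, and so change the subproblems.
- Non-Euclidean proximal terms [1, 2] give bounds in terms of $\sum_iR_i$. They lose a logarithmic factor in $m$, and their subproblems are not of the form (1.3).

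We prove that intact subproblems alone, with any fixed $\beta$, give

$$\mathrm{Err}(x^k)\le\frac{10\Lambda D}{k-N_0}\qquad(k>N_0),\tag{1.5}$$

where $D\ge\sum_iR_i$ is given and $N_0$ does not depend on $k$. The method needs no grouping and no information on the individual $R_i$. Asymptotically it therefore matches, up to an absolute constant, the bound (1.4) with all $m+1$ parameters chosen optimally. To our knowledge, no earlier method with fixed subproblems has a leading term free of both $m$ and $\beta$. We also show that no deterministic block-wise method improves this term by more than an absolute factor, and that the method of [17] can lose a factor of order $\sqrt m$ under every grouping.

Sect. 2 collects two elementary facts. Sect. 3 presents the method and proves (1.5). Sect. 4 contains the lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Cuts

A pair $(g,v)\in\mathcal R^n\times\mathcal R$ is a *cut* for block $i$ if

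$$v+f_i(x_i)\ge\langle g,A_ix_i\rangle,\qquad\forall x_i\in\mathcal X_i.\tag{2.1}$$

It is *tight* at a point where equality holds. Convex combinations of cuts are cuts.

**Lemma 2.1** *Let $\tilde x$ solve the intact subproblem of block $i$ with input $y$. Put*

$$\tilde g=\beta(y-A_i\tilde x),\qquad \tilde v=\langle\tilde g,A_i\tilde x\rangle-f_i(\tilde x).\tag{2.2}$$

*Then $(\tilde g,\tilde v)$ is a cut, tight at $\tilde x$. If $y=0$, then $\|A_i(\tilde x-x_i^*)\|\le R_i+\Lambda/\beta$.*

**Proof:** The first assertion is the optimality condition of the subproblem. By the saddle point property, there is also a cut with $g=\lambda^*$ that is tight at $x_i^*$. Testing each of these two cuts at the other point gives $\langle\tilde g-\lambda^*,A_i(\tilde x-x_i^*)\rangle\ge0$. For $y=0$, this reads

$$\beta\|A_i(\tilde x-x_i^*)\|^2\le-\langle\lambda^*+\beta A_ix_i^*,A_i(\tilde x-x_i^*)\rangle,$$

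and the second assertion follows. ∎

### 2.2 Envelopes of a set of cuts

Let $\mathcal B$ be a nonempty compact convex set of cuts, $T>0$ and $Z\in\mathcal R^n$. For $s>0$ define

$$\Psi(s)=\min\Big\{Tv+\frac s2\|Z-Tg\|^2\ \Big|\ (g,v)\in\mathcal B\Big\}.\tag{2.3}$$

The minimizer $(g(s),v(s))$ is unique. We put $z(s)=Z-Tg(s)$.

**Lemma 2.2** *The function $\Psi$ is concave. For $s<s'$,*

$$\|z(s')\|\le\|z(s)\|\qquad\text{and}\qquad s\|z(s)\|\le s'\|z(s')\|.$$

**Proof:** $\Psi$ is a minimum of affine functions of $s$. Write $v,z$ and $v',z'$ for the values at $s$ and $s'$. Optimality gives $T(v'-v)+s\langle z,z'-z\rangle\ge0$, and likewise with the roles exchanged. Adding the two inequalities and using the Cauchy–Schwarz inequality, we get

$$(s\|z\|-s'\|z'\|)(\|z\|-\|z'\|)\le0.$$

This excludes $\|z\|<\|z'\|$, and then it gives $s\|z\|\le s'\|z'\|$. ∎

## 3 A parallel splitting method with intact subproblems

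### 3.1 Algorithm

The inputs are $\beta,\Lambda,D>0$. We use the constants

$$S=\frac{D}{10\Lambda},\qquad \rho=\frac1{18S},\qquad K=\lceil\log_2m\rceil+4,$$

$$\chi=\max\Big\{\frac{\beta D}{\Lambda},\frac{\Lambda}{\beta D}\Big\},\qquad T_0=\lceil3000Km\chi\rceil,\qquad J=\lceil4\log_2T_0\rceil.$$

Each *level* $j=0,1,2,\dots$ has a step size $s_j$ and a cost $\kappa_j$:

$$s_j=\frac{2^jS}{m},\qquad \kappa_j=\Big(1+\frac jK\Big)s_j.\tag{3.1}$$

The state of the method consists of a weight $T>0$, a point $x\in\mathcal X$, a vector $Z\in\mathcal R^n$, a price $\pi>0$, and a polytope $\mathcal B_i$ of cuts for each block. The current multiplier is

$$\lambda=-\rho T(Ax-c).$$

Let $\Psi_i$ be the function (2.3) for $\mathcal B_i$, and let $g_{ij},v_{ij},z_{ij}$ be the associated quantities at $s=s_j$. Put $\psi_{ij}=\Psi_i(s_j)-\pi\kappa_j$. The *potential* of the state is

$$P=Tf(x)+\frac{\|\lambda\|^2}{2\rho}-\langle Z,c\rangle+6S\pi+\sum_{i=1}^m\max_{j\ge0}\psi_{ij}.\tag{3.2}$$

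The maxima are attained, because $\Psi_i$ grows at most linearly and $\kappa_j/s_j\to\infty$.

---

**Algorithm 1: A parallel splitting method with intact subproblems for (1.1).**

**Initialization.** Solve the intact subproblem of every block with $y=0$. Let $x$ consist of the solutions, and let $\mathcal B_i$ consist of the cut (2.2). Set $T=T_0$, $Z=0$ and $\pi=2^J\Lambda^2$.

Each iteration has five steps.

**Step 1 (levels).** Replace $\pi$ by a minimizer of $P$ over $[\pi,\infty)$, with the other variables fixed. For each block, let $\ell_i$ be the smallest maximizer of $j\mapsto\psi_{ij}$, and put

$$W_i=\{j\ge0:|j-\ell_i|\le1\}.$$

Replace $\mathcal B_i$ by the convex hull of $\{(g_{ij},v_{ij}):j\in W_i\}$.

**Step 2 (prediction).** Put $\mu_j=\max\{1/(\beta s_j)-1,0\}$ and $\nu_j=\max\{\beta s_j-1,0\}$. In parallel for all $i$ and all $j\in W_i$, solve the intact subproblem of block $i$ with input

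$$y_{ij}=\frac{s_j(z_{ij}+\lambda+\mu_jg_{ij})+\nu_jA_ix_i}{1+\nu_j}.\tag{3.3}$$

From its solution $\tilde x_{ij}$ and its cut $(\tilde g_{ij},\tilde v_{ij})$, form

$$\begin{aligned}\xi_{ij}&=(1+\nu_j)\tilde x_{ij}-\nu_jx_i, & \varphi_{ij}&=(1+\nu_j)f_i(\tilde x_{ij})-\nu_jf_i(x_i),\\ \Delta_{ij}&=\lambda-(1+\mu_j)\tilde g_{ij}+\mu_jg_{ij},\quad & \eta_{ij}&=(1+\mu_j)\tilde v_{ij}-\mu_jv_{ij}.\end{aligned}\tag{3.4}$$

**Step 3 (combination).** Put $b_{ij}=Tv_{ij}+\eta_{ij}+\frac{s_j}2\|z_{ij}+\Delta_{ij}\|^2-\pi\kappa_j$. Choose probability vectors $(p_{ij})_{j\in W_i}$, $i=1,\dots,m$, that maximize

$$\sum_{i,j}p_{ij}b_{ij}-\frac\rho2\|r\|^2,\qquad\text{where}\quad r=\sum_{i,j}p_{ij}A_i\xi_{ij}-c.\tag{3.5}$$

Put $e=-\rho r$.

**Step 4 (extension).** Put

$$q=\Big(\|e\|^2+\max_i\sum_jp_{ij}\|\Delta_{ij}\|^2\Big)^{1/2},\qquad\alpha=\min\Big\{1,\frac{\sqrt\pi}{150Kq}\Big\},\tag{3.6}$$

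with $\alpha=1$ if $q=0$. Update

$$T^+=T+\alpha,\qquad x_i^+=\frac{Tx_i+\alpha\sum_jp_{ij}\xi_{ij}}{T+\alpha},\qquad Z^+=Z+\alpha(\lambda+e).\tag{3.7}$$

Let $\mathcal B_i^+$ be the convex hull of $\mathcal B_i$ and the new cuts of block $i$.

**Step 5 (warm-up).** If $T^+\ge2T_0$ and fewer than $J$ halvings have been made, halve $T^+$, $Z^+$ and $\pi$.

---

We denote by $x^k$ the point $x$ after $k$ iterations.

**Remark 3.1** Level $j$ imitates the subproblem (1.3) with $(1+\tau_i)\beta=1/s_j$. The imitation extrapolates either the cut or the primal point, as in (3.4). The blocks compete for large steps through the price $\pi$. The factor $1+j/K$ in (3.1) ensures that only three levels per block matter in any iteration.

Each $\mathcal B_i$ has at most six vertices, so a block stores a fixed number of vectors, and (2.3) is a quadratic program in at most six variables. Problem (3.5) is a convex quadratic program in at most $3m$ variables.

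The construction draws on the following earlier ideas.

- The potential (3.2) is a smoothed duality gap, in the spirit of Nesterov's excessive gap technique [16].
- Step 3 handles a maximum exactly, as in the gradient mapping for max-type functions [15, Sect. 2.3] and its distributed version [12]. Its analysis resembles the "be the leader" argument [10].
- Geometric grids of step sizes appear in online learning [5]. The cost (3.1) is a discrete form of the entropy used for $\ell_1$ geometry.
- The extrapolations (3.4) are related to the primal-dual view of acceleration [13], and the compression of $\mathcal B_i$ is the aggregation of bundle methods [11].
- The prediction-extension format follows [6, 17].

### 3.2 Convergence analysis

We show that $P$ controls the error and that Steps 1–4 never increase $P$. The inequality $T\ge T_0$ holds throughout the run.

**Lemma 3.1** *If $\sum_iR_i\le D$ and $\|\lambda^*\|\le\Lambda$, then every state satisfies*

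$$0\le T\,\mathrm{Err}(x)\le P+86S\Lambda^2.\tag{3.8}$$

**Proof:** By (2.1) at $x_i^*$ and Young's inequality,

$$\Psi_i(s)\ge\langle Z,A_ix_i^*\rangle-Tf_i(x_i^*)-\frac{R_i^2}{2s}.$$

Let $j_i$ be the least level with $s_{j_i}\ge SR_i/D$. Then $j_i\le K$ and $s_{j_i}\le S/m+2SR_i/D$. Therefore

$$\sum_i\kappa_{j_i}\le6S,\qquad\sum_i\frac{R_i^2}{2s_{j_i}}\le\frac{D^2}{2S}=50S\Lambda^2.$$

Using these levels in (3.2), together with $Ax^*=c$, we obtain

$$P\ge T(f(x)-f(x^*))+\frac\rho2T^2\|Ax-c\|^2-50S\Lambda^2.$$

Finally, $\frac\rho2T^2\|Ax-c\|^2\ge2\Lambda T\|Ax-c\|-2\Lambda^2/\rho$, and $2\Lambda^2/\rho=36S\Lambda^2$. ∎

The next lemma shows that the levels outside $W_i$ lose to $\ell_i$ by a definite margin.

**Lemma 3.2** *Step 1 is well defined and does not increase $P$. After Step 1, each $\ell_i$ maximizes $\psi_{ij}$, and*

$$\sum_is_{\ell_i}\le6S,\qquad\ell_i\le K-2.\tag{3.9}$$

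*Moreover, with $\bar s_{ij}=\max\{s_j,s_{\ell_i}\}$,*

$$s_j\|z_{ij}\|\le4\sqrt\pi\,\bar s_{ij}\quad(j\ge0),\qquad\|z_{ij}\|\le8\sqrt\pi,\quad s_j\|z_{ij}\|\le4\sqrt\pi\,s_{\ell_i}\quad(j\in W_i),\tag{3.10}$$

$$\psi_{ij}\le\psi_{i\ell_i}-\frac{\pi\bar s_{ij}}{4K}\qquad(j\notin W_i).\tag{3.11}$$

**Proof:** As a function of $\pi>0$, $P$ is convex and piecewise linear. Its right derivative is $6S-\sum_i\kappa_{\ell_i}$, where the $\ell_i$ are the smallest maximizers at that price. For large $\pi$ all $\ell_i$ vanish, and the derivative equals $5S$. Hence a minimizer over $[\pi,\infty)$ exists, and the right derivative there is nonnegative. This gives $\sum_is_{\ell_i}\le6S$. In particular $2^{\ell_i}\le6m$, which completes (3.9).

Fix a block and drop the index $i$. For any polytope of cuts, the slopes

$$d_j=\frac{\psi_j-\psi_{j-1}}{s_{j-1}}=\frac{\Psi(s_j)-\Psi(s_{j-1})}{s_j-s_{j-1}}-\pi\Big(1+\frac{j+1}K\Big),\qquad j\ge1,$$

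satisfy $d_{j+1}\le d_j-\pi/K$, because $\Psi$ is concave. The compression of $\mathcal B$ does not change $\psi_j$ or $(g_j,v_j)$ for $j\in W$. Thus we still have $d_{\ell+1}\le0$, and $d_\ell\ge0$ if $\ell\ge1$. It follows that $\ell$ remains a maximizer, so the compression leaves $P$ unchanged.

For $j\ge\ell+2$ we have $d_j\le-\pi/K$, and hence $\psi_j\le\psi_\ell-\pi s_j/(2K)$. For $j\le\ell-2$ we use $d_{\ell-1}\ge\pi/K$ to get $\psi_j\le\psi_{\ell-2}\le\psi_\ell-\pi s_\ell/(4K)$. This proves (3.11).

Finally, we test (2.3) at $s_\ell$ with the cut $(g_{\ell+1},v_{\ell+1})$. Since $d_{\ell+1}\le0$ and $\ell+2\le K$,

$$\frac{s_\ell}2\|z_{\ell+1}\|^2\le\Psi(s_{\ell+1})-\Psi(s_\ell)\le2\pi s_\ell.$$

So $\|z_{\ell+1}\|\le2\sqrt\pi$. By Lemma 2.2, $\|z_j\|\le2\sqrt\pi$ for $j\ge\ell+1$, and $s_j\|z_j\|\le4\sqrt\pi s_\ell$ for $j\le\ell+1$. These bounds give (3.10). ∎

By (3.9), every $j\in W_i$ satisfies $S/m\le s_j\le12S$. Hence

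$$\mu_j\le10m\chi\le\frac{T}{300K},\qquad\nu_j\le1.2\chi\le T.\tag{3.12}$$

The following two relations are those that a subproblem with step size $s_j$ would provide. They do not contain $\beta$.

**Lemma 3.3** *For all $i$ and $j\in W_i$,*

$$A_i\xi_{ij}=s_j(z_{ij}+\Delta_{ij}),\qquad\eta_{ij}+\varphi_{ij}\le\langle A_i\xi_{ij},\lambda-\Delta_{ij}\rangle.\tag{3.13}$$

**Proof:** We drop the indices. The definitions give $1+\nu=\beta s(1+\mu)$ and $A\tilde x=y-\tilde g/\beta$. By (3.3),

$$A\xi=s(z+\lambda+\mu g)-s(1+\mu)\tilde g=s(z+\Delta).$$

At least one of $\mu$ and $\nu$ is zero, and $(\tilde g,\tilde v)$ is tight at $\tilde x$. If $\nu=0$, then $\xi=\tilde x$, and (2.1) for $(g,v)$ gives

$$\eta+\varphi=(1+\mu)\langle\tilde g,A\tilde x\rangle-\mu(v+f(\tilde x))\le\langle(1+\mu)\tilde g-\mu g,A\xi\rangle.$$

If $\mu=0$, then (2.1) for $(\tilde g,\tilde v)$ gives

$$\eta+\varphi=(1+\nu)\langle\tilde g,A\tilde x\rangle-\nu(\tilde v+f(x))\le\langle\tilde g,A\xi\rangle.$$

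In both cases the right-hand side equals $\langle A\xi,\lambda-\Delta\rangle$. ∎

**Theorem 3.1** *Let $P$ be the potential after Step 1, and $P^+$ the potential after Step 4. Then $x^+\in\mathcal X$ and*

$$P^+\le P-\frac{\alpha S}{2m}\,q^2.\tag{3.14}$$

*In particular, if $\alpha<1$, then*

$$P^+\le P-\frac{S\pi}{45000\,mK^2}.\tag{3.15}$$

**Proof:** Define

$$\Gamma_i=\sum_{j\in W_i}p_{ij}\Big(\langle\lambda+e,A_i\xi_{ij}\rangle-\varphi_{ij}-\frac{s_j}2\|\Delta_{ij}\|^2\Big)+s_{\ell_i}\|e\|^2.$$

The main task is to prove that the new values satisfy

$$\psi^+_{ij}\le\psi_{i\ell_i}+\alpha\Gamma_i\qquad\text{for every level }j\ge0.\tag{3.16}$$

In parts (a) and (b) we fix a block and drop the index $i$. Sums over $j$ run over $W$.

*(a) Levels in $W$.* Let $j\in W$. By (3.12), the pair

$$\frac{T(g_j,v_j)+\alpha\big[(1+\mu_j)(\tilde g_j,\tilde v_j)-\mu_j(g_j,v_j)\big]}{T+\alpha}$$

belongs to $\mathcal B^+$. We use it in (2.3). Convexity of the squared norm and the identity in (3.13) give

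$$\begin{aligned}\psi_j^+&\le Tv_j+\alpha\eta_j+\frac{s_j}2\|z_j+\alpha(\Delta_j+e)\|^2-\pi\kappa_j\\&\le(1-\alpha)\psi_j+\alpha\Big(b_j+\langle A\xi_j,e\rangle+\frac{s_j}2\|e\|^2\Big).\end{aligned}\tag{3.17}$$

The partial derivative of (3.5) with respect to $p_j$ is $b_j+\langle A\xi_j,e\rangle$. Optimality of $p$ therefore means that

$$\max_{j\in W}\big(b_j+\langle A\xi_j,e\rangle\big)=\sum_jp_j\big(b_j+\langle A\xi_j,e\rangle\big).\tag{3.18}$$

Also, by (3.13),

$$b_j=\psi_j+\eta_j+\langle A\xi_j,\Delta_j\rangle-\frac{s_j}2\|\Delta_j\|^2\le\psi_\ell+\langle\lambda,A\xi_j\rangle-\varphi_j-\frac{s_j}2\|\Delta_j\|^2.$$

We substitute this and (3.18) into (3.17). Since $\psi_j\le\psi_\ell$ and $s_j\le2s_\ell$, we obtain (3.16) for $j\in W$.

*(b) Levels outside $W$.* Let $j'\notin W$ and $\bar s=\max\{s_{j'},s_\ell\}$. Put

$$\epsilon_j=\frac{\alpha p_j\mu_j}{T},\qquad\epsilon=\sum_j\epsilon_j,\qquad\delta=\alpha\sum_jp_j\|\Delta_j+e\|.$$

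By (3.12) and (3.6),

$$\epsilon\le\frac1{300K},\qquad\delta\le\sqrt2\,\alpha q\le\frac{\sqrt\pi}{100K}.\tag{3.19}$$

No subproblem was solved for level $j'$, so we use the new cuts of the levels in $W$. The pair

$$(g,v)=\frac{T(g_{j'},v_{j'})+\alpha\sum_jp_j\big[(1+\mu_j)(\tilde g_j,\tilde v_j)-\mu_j(g_{j'},v_{j'})\big]}{T+\alpha}$$

belongs to $\mathcal B^+$, since $\epsilon\le1$. Define

$$(H^\circ,z^\circ)=(1-\epsilon)(Tv_{j'},z_{j'})+\sum_j\epsilon_j(Tv_j,z_j).$$

Using $T(g_{j'}-g_j)=z_j-z_{j'}$, we find

$$T^+v=H^\circ+\alpha\sum_jp_j\eta_j,\qquad Z^+-T^+g=z^\circ+\alpha\sum_jp_j(\Delta_j+e).\tag{3.20}$$

For $j\in W$ we have $\kappa_j\le4s_\ell$ by (3.9) and $\|z_j\|^2\le64\pi$ by (3.10). Hence

$$Tv_j+\frac{s_{j'}}2\|z_j\|^2-\pi\kappa_{j'}\le\psi_j+\pi\kappa_j+32\pi s_{j'}\le\psi_\ell+36\pi\bar s.$$

Convexity, (3.11) and (3.19) now give

$$H^\circ+\frac{s_{j'}}2\|z^\circ\|^2-\pi\kappa_{j'}\le\psi_\ell-(1-\epsilon)\frac{\pi\bar s}{4K}+36\epsilon\pi\bar s\le\psi_\ell-\frac{\pi\bar s}{8K}.$$

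By (3.10), $s_{j'}\|z^\circ\|\le8\sqrt\pi\,\bar s$. Together with (3.20), this yields

$$\psi_{j'}^+\le\psi_\ell-\frac{\pi\bar s}{8K}+\alpha\sum_jp_j\eta_j+8\sqrt\pi\,\bar s\delta+\frac{\bar s}2\delta^2.\tag{3.21}$$

On the other hand, (3.13) and $s_\ell\ge s_j/2$ imply

$$\Gamma\ge\sum_jp_j\Big(\eta_j+s_j\langle z_j,\Delta_j+e\rangle+\frac{s_j}2\|\Delta_j+e\|^2\Big).$$

By (3.10), it follows that $\alpha\sum_jp_j\eta_j\le\alpha\Gamma+4\sqrt\pi\,\bar s\delta$. Thus (3.21) becomes

$$\psi_{j'}^+\le\psi_\ell+\alpha\Gamma+\bar s\Big(12\sqrt\pi\,\delta+\frac{\delta^2}2-\frac\pi{8K}\Big).$$

The last bracket is negative by (3.19). This proves (3.16).

*(c) Summation.* By (3.12), $x_i^+$ is a convex combination of $x_i$ and the points $\tilde x_{ij}$. Hence $x^+\in\mathcal X$ and

$$T^+f(x^+)\le Tf(x)+\alpha\sum_{i,j}p_{ij}\varphi_{ij}.$$

The new multiplier is $\lambda+\alpha e$, and by convexity

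$$\frac{\|\lambda+\alpha e\|^2-\|\lambda\|^2}{2\rho}\le-\alpha\Big(\langle\lambda+e,r\rangle+\frac{\|e\|^2}{2\rho}\Big).$$

The term $-\langle Z,c\rangle$ changes by $-\alpha\langle\lambda+e,c\rangle$. We add these three contributions to (3.16), summed over the blocks. The terms $\varphi_{ij}$ cancel, and so do the inner products with $\lambda+e$, by the definition of $r$. What remains is

$$P^+-P\le-\alpha\sum_{i,j}p_{ij}\frac{s_j}2\|\Delta_{ij}\|^2-\alpha\Big(9S-\sum_is_{\ell_i}\Big)\|e\|^2.$$

Now (3.14) follows from (3.9) and $s_j\ge S/m$. If $\alpha<1$, then $\alpha q^2\ge(\alpha q)^2=\pi/(150K)^2$, which gives (3.15). ∎

### 3.3 Convergence rate

The initial potential depends on $m$ and $\beta$. The halvings in Step 5 remove this dependence.

**Theorem 3.2** *Let $\beta>0$ be arbitrary. Suppose that (1.1) has a saddle point with $\sum_i\|A_ix_i^*\|\le D$ and $\|\lambda^*\|\le\Lambda$. Put*

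$$N_0=JT_0+5\cdot10^6(J+1)mK^2=O\big(m\log m\,(\chi+\log m)\log(m\chi)\big).\tag{3.22}$$

*Then the iterates of Algorithm 1 satisfy*

$$\mathrm{Err}(x^k)\le\frac{10\Lambda D}{k-N_0},\qquad\forall k>N_0.$$

*In particular, every cluster point of $\{x^k\}$ solves (1.1).*

**Proof:** We first bound the initial potential. Let $(\tilde g_i,\tilde v_i)$ be the initial cuts, so that $\tilde g_i=-\beta A_ix_i$. By Lemma 2.1,

$$\|\tilde g_i\|\le2\beta D+\Lambda\le3\chi\Lambda,\qquad\|Ax-c\|\le D+\frac{m\Lambda}\beta\le20m\chi S\Lambda.$$

The initial price satisfies $\pi\ge T_0^4\Lambda^2\ge2T_0^2m^2\chi^2\Lambda^2$. This has two consequences. First, $\|\lambda\|^2/(2\rho)\le6S\pi$. Second, $\pi\ge T_0^2\|\tilde g_i\|^2/2$, and hence $\max_j\psi_{ij}\le T_0\tilde v_i$. Since $f_i(x_i)+\tilde v_i=-\beta\|A_ix_i\|^2\le0$, the initial state satisfies $P\le12S\pi$.

Next consider a halving. The nonnegative terms $\|\lambda\|^2$ and $\|Z-Tg\|^2$ are divided by four, and all other terms in (3.2) and (2.3) are divided by two. So the new potential is at most half the old one.

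The halvings divide the run into phases $h=0,\dots,J$. Put $\pi_h=2^{J-h}\Lambda^2$. By Lemma 3.2, Theorem 3.1 and induction,

$$\pi\ge\pi_h\qquad\text{and}\qquad P\le12S\pi_h\qquad\text{throughout phase }h.\tag{3.23}$$

By Lemma 3.1, $P\ge-86S\Lambda^2\ge-86S\pi_h$. Thus $P$ can decrease by at most $98S\pi_h$ within phase $h$. By (3.15), each phase contains at most $98\cdot45000\,mK^2\le5\cdot10^6mK^2$ iterations with $\alpha<1$. A phase $h<J$ also contains at most $T_0$ iterations with $\alpha=1$.

Consequently, after $k>N_0$ iterations the method is in phase $J$, and it has made at least $k-N_0$ iterations with $\alpha=1$ in that phase. Hence $T\ge k-N_0$. By (3.8) and (3.23),

$$T\,\mathrm{Err}(x^k)\le98S\Lambda^2\le10\Lambda D.$$

The assertion on cluster points follows because $f$ and $\mathcal X$ are closed. ∎

If a target accuracy is given, the bound $D$ is not needed.

**Corollary 3.1** *Given $\beta$, $\Lambda\ge\|\lambda^*\|$ and $\varepsilon>0$, run Algorithm 1 successively with $D_h=2^h\sqrt{\varepsilon/\beta}$, $h=0,1,\dots$. Stop run $h$ after $N_0+\lceil10\Lambda D_h/\varepsilon\rceil$ iterations, with $N_0$ computed from $D_h$. Keep the output with the smallest value of $f(x)+2\Lambda\|Ax-c\|$. As $\varepsilon\to0$, the kept point has error at most $\varepsilon$ after at most*

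$$\frac{40\Lambda\sum_iR_i}{\varepsilon}+O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big)$$

*iterations in total. The hidden constant depends on $m$, $\beta$, $\Lambda$ and $\sum_iR_i$.*

**Proof:** Lemmas 3.2 and 3.3 and Theorem 3.1 do not use $\sum_iR_i\le D$, so every run is well defined. By Theorem 3.2, the first run with $D_h\ge\sum_iR_i$ reaches error $\varepsilon$, and the selection rule preserves this accuracy. Up to that run, the guesses $D_h$ sum to at most $4\sum_iR_i+D_0$. There are $O(\log(1/\varepsilon))$ such runs, and run $h$ has $\chi=O(1+2^{-h}\varepsilon^{-1/2})$. Summing (3.22) over them gives the second term. ∎

## 4 Lower bounds

### 4.1 A lower bound for deterministic block-wise methods

A *block-wise method* knows $A$ and $c$, and learns about $f_i$ and $\mathcal X_i$ only through subproblems (1.3). It may choose any $y$ and any positive quadratic coefficient, and it receives the minimizer and its function value. All other computation is free.

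The method works in *sweeps*. In a sweep it visits each block at most once, in an order that may depend on all earlier answers. At each visit it solves at most $M$ subproblems of that block. This model includes Jacobian and Gauss–Seidel schemes with arbitrary groupings and corrections. The first $k$ iterations of Algorithm 1, with the initialization, form $k+1$ sweeps with $M=3$.

The proof below adapts the resisting oracle of Woodworth and Srebro [18] to problem (1.1) and to blocks of unequal scale.

**Theorem 4.1** *Let $\bar R_1,\dots,\bar R_m>0$, $D=\sum_i\bar R_i$ and $t,M\ge1$. Consider any deterministic block-wise method that makes $t$ sweeps and outputs $\hat x$. It may know the numbers $\bar R_i$. There is an instance of (1.1) with $n=4t+3+(t+1)mM$, having a saddle point with $\lambda^*=0$ and $\|A_ix_i^*\|\le\bar R_i$ for all $i$, such that either $\hat x\notin\mathcal X$ or*

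$$\mathrm{Err}(\hat x)\ge\frac{\Lambda\,(D-\max_i\bar R_i)}{4t+3}.$$

**Proof:** Put $\omega=(D-\max_i\bar R_i)/2$, $N=4t+3$ and $\gamma=\omega/\sqrt N$. We take $A_i=I$, $f_i=0$ and $c=\gamma u_1$ for a unit vector $u_1$. Each $\mathcal X_i$ will be a subspace, so every subproblem returns the projection of its input onto $\mathcal X_i$. We append one more sweep, whose inputs are the components $\hat x_i$.

Give block $i$ the weight $\bar R_i$, and divide the visits into *epochs* as follows. A visit joins the current epoch if the blocks still unvisited in that epoch would then have total weight at least $\omega$. Otherwise it opens a new epoch. Let $I_h$ be the set of blocks not visited in epoch $h$. Its weight $\omega_h$ is at least $\omega$, since even a single visit leaves weight at least $2\omega$.

Two consecutive epochs contain visits of total weight greater than $D-\omega\ge D/2$. All visits together have weight at most $(t+1)D$. The number $E$ of epochs therefore satisfies $\lfloor E/2\rfloor\le2t+1$, that is, $E\le N$.

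When epoch $h\ge2$ opens, choose a unit vector $u_h$ orthogonal to $u_1,\dots,u_{h-1}$ and to all earlier inputs. The dimension permits this. Put

$$a_h=u_h-u_{h+1}\quad(h<E),\qquad a_E=u_E,\qquad\mathcal X_i=\mathrm{span}\{a_h:i\in I_h\}.$$

During epoch $h$, answer an input to block $i$ by its projection onto $\mathrm{span}\{a_l:l<h,\ i\in I_l\}$. This subspace is already determined at that time.

These answers are correct. Indeed $i\notin I_h$, so the remaining generators of $\mathcal X_i$ lie in $\mathrm{span}\{u_{h+1},\dots,u_E\}$. They are orthogonal both to the input and to the generators used.

Define $x_i^*=\sum_h\zeta_{ih}a_h$, where $\zeta_{ih}=\gamma\bar R_i/\omega_h$ if $i\in I_h$, and $\zeta_{ih}=0$ otherwise. Then $x^*\in\mathcal X$ and $\sum_ix_i^*=\gamma\sum_ha_h=c$, so $(x^*,0)$ is a saddle point. Each coordinate of $x_i^*$ in the basis $u_1,\dots,u_E$ is a difference of two numbers in $[0,\gamma\bar R_i/\omega]$. Hence $\|x_i^*\|\le\sqrt E\,\gamma\bar R_i/\omega\le\bar R_i$.

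If $\hat x\in\mathcal X$, then each $\hat x_i$ equals the answer it receives in the appended sweep. Every answer lies in $\mathrm{span}\{a_1,\dots,a_{E-1}\}$, which is orthogonal to $u=u_1+\dots+u_E$. Thus $\langle u,c-A\hat x\rangle=\gamma$, and

$$\|A\hat x-c\|\ge\frac{\gamma}{\sqrt E}\ge\frac\omega N.$$

Multiplying by $2\Lambda$ gives the assertion. ∎

Whenever $\max_i\bar R_i\le D/2$, the bounds of Theorems 3.2 and 4.1 differ by a factor of at most $80+o(1)$ as the number of sweeps grows. The choice $\bar R_i=D/m$ shows that this applies to the whole class of problems in Theorem 3.2.

### 4.2 A lower bound for the partial PPA block-wise ADMM

In [17], the blocks form a first group of size $p$ and a second group of size $m-p\le3$. Each block of the first group minimizes the augmented Lagrangian at the current iterate, with a proximal weight $\tau>p-1$. The second group and the multiplier are then updated. Finally, the iterate moves toward this predictor by a fixed factor $\alpha\in(0,2-\sqrt{m-p})\subset(0,1)$.

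**Theorem 4.2** *Let $m\ge8$ and $t\ge\sqrt m$. There is an instance of (1.1) with $\lambda^*=0$ and $\sum_iR_i=8$ that has the following property. For every admissible grouping, $\beta$, $\tau$ and $\alpha$, start the method of [17] at zero. Then every convex combination $\hat x$ of its iterates and predictors with indices at most $t$ satisfies*

$$\mathrm{Err}(\hat x)\ge\frac{\sqrt{2(m-3)}\,\Lambda}{t+2}.$$

**Proof:** Put $\sigma=\sqrt{(m-3)/2}\,/(t+2)<1$, and split $\mathcal R^8$ into four orthogonal planes. Each plane carries two unconstrained scalar blocks, with columns $(\sqrt{1-\sigma^2},\pm\sigma)$, and the component $(0,2\sigma)$ of $c$. The other $m-8$ blocks have $A_i=I$ and $\mathcal X_i=\{0\}$. All $f_i$ vanish. Each pair of scalar blocks has the solution $(1,-1)$, so $\sum_iR_i=8$.

At least one pair lies entirely in the first group, and its plane evolves independently of the others. By symmetry, this pair has iterates $(\xi^k,-\xi^k)$ and predictors $(\bar\xi^k,-\bar\xi^k)$, and the multiplier in this plane is $(0,\beta\zeta^k)$. The iteration reads

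$$\bar\xi^k=\xi^k+\frac{\sigma\big(\zeta^k+2\sigma(1-\xi^k)\big)}{1+\tau},\qquad\xi^{k+1}=\xi^k+\alpha(\bar\xi^k-\xi^k),\qquad\zeta^{k+1}=\zeta^k+2\alpha\sigma(1-\bar\xi^k).$$

Since $1+\tau>m-3$, induction on $k\le t$ gives

$$0\le\zeta^k\le2\sigma k,\qquad0\le\xi^k\le\bar\xi^k\le\frac{\sigma^2(k+1)(k+2)}{m-3}\le\frac12.$$

The residual of $\hat x$ in this plane is therefore at least $\sigma$, and $\mathrm{Err}(\hat x)\ge2\Lambda\sigma$. ∎

On the same instance, Algorithm 1 with $D=8$ has error at most $80\Lambda/(t-N_0)$ for $t>N_0$.

## 5 Conclusions

The partial PPA block-wise ADMM was designed to spare a few subproblems their proximal terms. We have shown that all subproblems can be spared, for any number of blocks and any fixed penalty parameter. The resulting parallel method needs at most $10\Lambda D/\varepsilon$ iterations, plus a number independent of $\varepsilon$. In the worst case, and at leading order, no deterministic choice of groups, update order or proximal weights reduces the number of sweeps by more than an absolute factor.

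The result has three limitations. It counts subproblem solves, and each iteration also needs function values and the quadratic programs (2.3) and (3.5). The delay $N_0$ has a very large constant that we have not optimized, so we make no claim about practical speed, and we do not know the smallest possible delay. Finally, Theorem 4.1 does not cover randomized sequential methods, which are known to need fewer oracle calls on related finite-sum problems [18].
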